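# Skyline with Imprecise Comparisons: A Short Proof of the Lower Bound at Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *skyline* of $n$ objects with $d$ features consists of the objects that no other object surpasses in every feature. In the *threshold model*, objects are compared by workers who may answer arbitrarily when two values are close. Anagnostopoulos, Fazzone, and Vettraino stated that finding the skyline in this model takes $\Omega(dn^{4/3})$ comparisons when $d\ge 2\log_2 n$. They omitted the proof, which uses the probabilistic method.

We give a short, explicit adversary proof for every $d\ge 3$. It applies to all deterministic algorithms that are 1-covering and 2-succinct, which is the best accuracy the model allows. If 1-covering is relaxed to 2-covering, we prove the same bound for $3\le d\le n^{2/9}$.

## CCS CONCEPTS

• **Theory of computation** → *Models of computation*; • **Information systems** → *Crowdsourcing*.

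## KEYWORDS

Skyline; threshold model; lower bounds; adversary arguments

## 1 INTRODUCTION

Someone choosing an apartment may care about light, quiet, and location at the same time. Usually no apartment is best in all three respects, but one that is worse than another in all three can be discarded. The apartments that remain form the *skyline*.

When features have no numerical scores, one can ask human workers to compare objects. The *threshold model* of Ajtai et al. [1] describes their errors: an answer is correct when the two values are far apart, and arbitrary otherwise. Anagnostopoulos, Fazzone, and Vettraino [2] introduced the skyline problem in this model. Their Theorem 5.1 states that, for $d\ge2\log_2 n$, finding the skyline requires $\Omega(dn^{4/3})$ comparisons in the worst case.

That statement names no error tolerance, and no algorithm can always find the exact skyline in this model. We therefore prove the bound for algorithms that need only reach the best attainable accuracy: in the terminology of [2], a 1-covering and 2-succinct output. The exact skyline is such an output, so the theorem as printed follows.

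The idea is to single out about $n^{4/3}$ pairs of objects such that any comparison is relevant to at most two of them. The adversary then leaves each pair unresolved until the algorithm has examined it in most dimensions. A separate counting argument handles small $d$.

**Contributions.** All our bounds concern deterministic algorithms. (1) We prove the $\Omega(dn^{4/3})$ bound for 1-covering, 2-succinct algorithms, using neither the probabilistic method nor any earlier lower bound on comparisons. (2) We weaken the hypothesis $d\ge2\log_2 n$ to $d\ge3$. (3) For 2-covering, 2-succinct algorithms and $3\le d\le n$, we prove a bound of $\Omega(d^{1/4}n^{3/2})$. This implies $\Omega(dn^{4/3})$ when $d\le n^{2/9}$. For this looser accuracy we do not obtain $\Omega(dn^{4/3})$ at larger $d$.

## 2 RELATED WORK

The closest work is [2]. We know of no published proof of its Theorem 5.1, so we can compare our argument only with the description given there.

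In one dimension, Shen, Sheng, and Wu [11] and Ajtai et al. [1] proved lower bounds of $\Omega(n^{4/3})$ for finding the maximum and $\Omega(n^{3/2})$ for sorting, with error twice the threshold. See [9] for a recent account of the first problem. Its bound cannot simply be summed over the dimensions, because a skyline algorithm does not report which element is largest in each. We take two ideas from [1, 11]: expressing accuracy through short paths (Lemma 3.1), and favoring the element with fewer wins (Lemma 4.5, a bipartite variant of their sorting bound).

Asudeh et al. [3] studied crowdsourced skylines with transitive answers in each dimension. Groz and Milo [8] and Groz et al. [7] considered independent random errors. Like the lower bound in [7], ours uses two opposite orders to make elements incomparable.

Lemma 4.4 uses Elekes's grid of points and lines [6]. Testing an integer equation modulo small numbers is a standard fingerprinting technique; see [4, 5] for inner products and incidences. Postponing the decisive answer until the last query is also a standard device. To our knowledge, the adversary of Lemma 4.3, which does so for many pairs at once, is new.

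## 3 MODEL AND PROBLEM DEFINITION

We first recall the definitions of [2], and then determine what a correct algorithm must have observed before it stops.

### 3.1 The Skyline Problem and the Threshold-Error Model

The input is a set $\mathcal U$ of $n$ elements of $\mathbb R^d$, with distinct values in each dimension. An element $x$ *dominates* $y$ if $x_i>y_i$ for all $i\in[d]=\{1,\dots,d\}$. The skyline $\mathcal T$ is the set of undominated elements.

An algorithm learns about the values only through *queries*, each comparing two elements in one dimension. We scale all thresholds to 1. The answer "$x$ beats $y$ in dimension $i$" is then permitted exactly when $y_i-x_i\le1$. The *cost* of an algorithm is its largest number of queries over all inputs and permitted answers.

If all values lie in an interval of length 1, every answer is permitted, so an adversary may answer as it likes. Our adversaries answer a repeated query as they did the first time, and we therefore assume that no query is repeated.

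### 3.2 Skyline Under the Threshold Model

An output $\mathcal S\subseteq\mathcal U$ is

- *$c$-covering* if for every $t\in\mathcal T$ some $s\in\mathcal S$ has $s_i\ge t_i-c$ for all $i$;
- *$c$-succinct* if for every $s\in\mathcal S$ and $t\in\mathcal T$ we have $s_i\ge t_i-c$ for some $i$.

An algorithm has one of these properties if all its outputs do.

The algorithm SingleDim is 1-covering and 2-succinct [2, Section 4.4], and neither constant can be lowered. For succinctness, see [2, Corollary 3.7]. For covering, let $c<1$. Whatever the answers, any given element might exceed all others in every dimension by amounts between $c$ and 1. A $c$-covering algorithm must thus always return $\mathcal U$, so it cannot be succinct. These facts explain our choice of accuracy and are not used in the proofs.

### 3.3 A Basic Result on the Threshold Model

For each dimension $i$, draw an arc $x\to y$ whenever $x$ beat $y$ in that dimension. Let $\operatorname{dist}_i(x,y)$ be the length of a shortest directed path from $x$ to $y$ if that length is at most 2, and let it be 3 otherwise.

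**Lemma 3.1.** *Let $c\in\{1,2\}$. When a deterministic $c$-covering, 2-succinct algorithm stops, every element $b$ satisfies at least one of the following:*

*(i) for every element $a$, there is a dimension $i$ with $\operatorname{dist}_i(b,a)\le2$;*

*(ii) some element $s\ne b$ has $\operatorname{dist}_i(s,b)\le c$ in every dimension $i$.*

*Proof.* Choose distinct numbers $\varepsilon_x\in(0,0.1)$, one for each element, and consider the two inputs
$$x_i=\varepsilon_x+0.9\operatorname{dist}_i(b,x)\qquad\text{and}\qquad x_i=\varepsilon_x-0.9\operatorname{dist}_i(x,b).$$
In both, each arc $x\to y$ of dimension $i$ has $y_i-x_i\le1$. All the answers are therefore permitted, and the output $\mathcal S$ must be correct for both inputs.

Suppose that $b\in\mathcal S$ and that (i) fails for $a$. In the first input, $a$ exceeds $b$ by more than 2 in every dimension. So does a skyline element that equals or dominates $a$, contradicting succinctness.

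Suppose that $b\notin\mathcal S$. The skyline of the second input is $\{b\}$, so some $s\in\mathcal S$ has $b_i-s_i\le c$ for all $i$. If $\operatorname{dist}_i(s,b)\ge c+1$, then $b_i-s_i>0.9c+0.8>c$. Hence (ii) holds. ∎

## 4 LOWER BOUNDS

We prove two bounds, each with an absolute implied constant. The first contains Theorem 5.1 of [2].

**Theorem 4.1.** *Let $n,d\ge3$. Every deterministic 1-covering, 2-succinct algorithm has cost $\Omega(dn^{4/3})$.*

The second is a by-product of the argument for small $d$.

**Theorem 4.2.** *Let $3\le d\le n$. Every deterministic 2-covering, 2-succinct algorithm has cost $\Omega(d^{1/4}n^{3/2})$. In particular, its cost is $\Omega(dn^{4/3})$ if $d\le n^{2/9}$.*

### 4.1 The Common Setup

Both adversaries choose disjoint sets $A,B\subseteq\mathcal U$. All other elements lose every comparison with $A\cup B$, so they lie on no path that ends in $A\cup B$. Answers that we do not specify are arbitrary.

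A *rectangle* is a set $A'\times B'$ with $A'\subseteq A$ and $B'\subseteq B$. To *devote* a dimension to this rectangle, the adversary forms the four tiers
$$A\setminus A'\;>\;B'\;>\;A'\;>\;B\setminus B'$$
and always lets the higher tier win. Paths cannot climb tiers, so for $a\in A$ and $b\in B$:

**(P1)** In such a dimension, there is no path from $a$ to $b$ if $(a,b)$ is in the rectangle, and no path from $b$ to $a$ if it is not.

Dimensions 1 and 2 are devoted to the empty rectangle, with $A'=B'=\emptyset$. Inside $B$, the answers follow a fixed linear order in dimension 1 and the opposite order in dimension 2. No element of $B$ can reach the same other element of $B$ in both. Thus, for $b\in B$, the element $s$ in Lemma 3.1(ii) must belong to $A$. For a $c$-covering, 2-succinct algorithm this gives:

**(P2)** If no pair $(a,b)\in A\times B$ has $\operatorname{dist}_i(a,b)\le c$ for all $i$, then every pair $(a,b)\in A\times B$ has $\operatorname{dist}_i(b,a)\le2$ for some $i$.

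### 4.2 Many Dimensions

The following lemma is the core of the proof.

**Lemma 4.3.** *Let $H\subseteq A\times B$ be a bipartite graph without 4-cycles, and suppose that $(A\times B)\setminus H$ is a union of $r$ rectangles. If $d>r+2$, every deterministic 1-covering, 2-succinct algorithm has cost at least $(d-r-2)|H|/2$.*

*Proof.* Devote dimensions $3,\dots,r+2$ to the rectangles, and call the remaining $d-r-2$ dimensions *free*. A query in a free dimension *touches* the edge $(a,b)\in H$ if it compares $a$ with $b$, or $a$ with another neighbor of $b$, or $b$ with another neighbor of $a$. Two vertices have at most one common neighbor, so a query touches at most two edges.

Suppose that a query touches an edge in the only free dimension $i$ where that edge was still untouched. Before answering, the adversary permanently marks the edge as *reversed in $i$*. Thus, if an edge is ever reversed in $i$, every query touching it in dimension $i$ is answered with the mark already in place.

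In a free dimension $i$ the adversary uses three rules, where $a,a'\in A$ and $b,b'\in B$.

1. Between $a$ and $b$, the winner is $b$ exactly when $(a,b)$ is an edge reversed in $i$.
2. If $a,a'$ have a common neighbor $b$, and $(a',b)$ is reversed in $i$ while $(a,b)$ is not, then $a$ beats $a'$.
3. If $b,b'$ have a common neighbor $a$, and $(a,b')$ is reversed in $i$ while $(a,b)$ is not, then $b'$ beats $b$.

The rules do not conflict, because a common neighbor is unique.

*No $a\in A$ beats any $b\in B$ in all dimensions.* For a non-edge this follows from (P1). If the endpoints of an edge are compared in every free dimension, then the edge is reversed in one of them, and there $b$ wins by rule 1. By (P2), every edge $(a,b)$ therefore has a path of length at most 2 from $b$ to $a$ in some dimension $i$. By (P1), this dimension is free.

*Every edge is eventually reversed.* Suppose that $(a,b)$ never is, and consider its path.

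- The path $b\to a$ violates rule 1.
- For a path $b\to a'\to a$, rule 1 shows that $(a',b)$ is an edge reversed in $i$. The query between $a$ and $a'$ touches this edge, so it was answered with the mark in place. By rule 2, $a$ won, a contradiction.
- For a path $b\to b'\to a$, rule 1 shows that $(a,b')$ is an edge reversed in $i$. The query between $b$ and $b'$ touches this edge. By rule 3, $b'$ won, a contradiction.

Hence every edge is touched in all $d-r-2$ free dimensions. As each query touches at most two edges, the bound follows. ∎

To construct $H$ we use one cited fact, the elementary inequality $\operatorname{lcm}(1,\dots,R)\ge2^{R-1}$ for positive integers $R$ [10].

**Lemma 4.4.** *Let $n\ge3$, $K=\lfloor(n/3)^{1/3}\rfloor$, and $R=\lceil\log_2n\rceil+1$. There is a bipartite graph without 4-cycles, with at most $n$ vertices and exactly $K^4$ edges, whose non-edges form a union of at most $R^3$ rectangles.*

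*Proof.* Let $A$ be the set of lines $y=mx+h$ with $m\in[K]$ and $h\in[K^2]$, and let $B=[K]\times[2K^2]$. Join each line to the $K$ points of $B$ on it. There are $3K^3\le n$ vertices and $K^4$ edges. Two lines share at most one point, so there is no 4-cycle.

For every $q\in[R]$ and residues $\mu,\eta$ modulo $q$, take the rectangle
$$\{\text{lines with }m\equiv\mu,\ h\equiv\eta\}\times\{\text{points with }y\not\equiv\mu x+\eta\}.$$
These are at most $R^3$ rectangles, and none contains an edge. For a non-edge,
$$0<|y-mx-h|<2K^2\le n\le\operatorname{lcm}(1,\dots,R).$$
Some $q\in[R]$ therefore does not divide $y-mx-h$, and the non-edge lies in one of the rectangles for that $q$. ∎

### 4.3 Few Dimensions

When there are too few dimensions for these rectangles, we count paths directly. Theorem 4.1 needs only the case $\ell=1$ of the next lemma.

**Lemma 4.5.** *Let $\ell\ge1$ be an integer with $d\ge\ell^2+2$ and $w=\lfloor n/(2\ell)\rfloor\ge1$. Every deterministic 2-covering, 2-succinct algorithm has cost at least $\ell^2w^{3/2}/8$.*

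*Proof.* Let each of $A$ and $B$ consist of $\ell$ blocks of size $w$. Besides dimensions 1 and 2, devote one dimension to each of the $\ell^2$ products $A'\times B'$ of blocks. Devote any remaining dimensions to the empty rectangle.

In the dimension of $A'\times B'$, count only wins and losses between members of the same block. Inside $A'$, the element with fewer wins so far wins. Inside $B'$, the element with fewer losses so far loses. Ties are broken arbitrarily.

The rectangles partition $A\times B$. By (P1) and (P2), every $b\in B'$ must reach every $a\in A'$ within two steps in this dimension. We show that the number $Q$ of queries made there is at least $w^{3/2}/8$.

Put $D=\lceil\sqrt w\rceil$. Call a member of $A'$ *light* if it finishes with fewer than $D$ wins, and a member of $B'$ *light* if it finishes with fewer than $D$ losses. Each of the two blocks has at least $w-Q/D$ light members.

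Once a member of $A'$ has $D$ wins, it cannot beat a light member of $A'$, so it beats at most $D$ of them in total. Likewise, a member of $B'$ loses to at most $D$ light members of $B'$.

A path from $B'$ to $A'$ stays in these two tiers and has exactly one arc between them. By the preceding paragraph, paths of length at most 2 through a given such arc join at most $2D+1\le5\sqrt w$ light pairs. If $Q<w^{3/2}/8$, fewer than $5w^2/8$ light pairs are joined. But there are more than $(7w/8)^2>5w^2/8$ light pairs, a contradiction. Summing over the $\ell^2$ dimensions proves the lemma. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 4.1.* Take $K$ and $R$ from Lemma 4.4. If $d\ge2(R^3+2)$, Lemmas 4.3 and 4.4 give cost at least $dK^4/4=\Omega(dn^{4/3})$.

Otherwise $d=O(\log^3n)=O(n^{1/6})$. A 1-covering algorithm is also 2-covering, so Lemma 4.5 with $\ell=1$ gives cost $\Omega(n^{3/2})$, which is $\Omega(dn^{4/3})$. ∎

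*Proof of Theorem 4.2.* Lemma 4.5 with $\ell=\lfloor\sqrt{d-2}\rfloor$ gives cost $\Omega(\ell^{1/2}n^{3/2})=\Omega(d^{1/4}n^{3/2})$. Finally, $d^{1/4}n^{3/2}\ge dn^{4/3}$ exactly when $d\le n^{2/9}$. ∎

## 5 CONCLUSION AND FUTURE WORK

We proved the $\Omega(dn^{4/3})$ lower bound of [2] for deterministic 1-covering, 2-succinct algorithms in every dimension $d\ge3$. In the main case, $n^{4/3}$ counts the incidences between points and lines of a grid, and $d$ is the order of the cost of resolving each one.

Two questions remain. The first is whether 2-covering, 2-succinct algorithms, such as SortedDims [2], also need $\Omega(dn^{4/3})$ comparisons when $d$ is much larger than $n^{2/9}$. Lemma 4.3 does not apply to them, because its adversary allows two-step paths from $a$ to $b$ even in the dimension where $(a,b)$ is reversed. The second is to determine the optimal cost, as a function of $n$ and $d$, at either level of accuracy.
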